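\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\regular}{\mbox{\sc Regular}\xspace}
\newcommand{\CFG}{\mbox{\sc Grammar}\xspace}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Reformulating Deterministic Grammar Constraints:\\
Undecidability and Intermediate Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \CFG constraint on $n$ variables can always be replaced by a \regular
constraint, and this pays off when the automaton is small. We study how
the smallest non-deterministic automaton for a fixed grammar grows with
$n$. We prove that it is undecidable whether the growth is polynomial,
even for linear LR(1) grammars whose growth is promised to be either
polynomial or exponential. Without the promise, the problem is
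$\Sigma^0_2$-complete. We also prove that many intermediate rates occur.
For every efficiently computable $g$ between $\log n$ and
$n^{1/2-\varepsilon}$ that satisfies mild regularity conditions, and for
$g(n)=\sqrt n$, there is a linear LR(1) grammar whose smallest automata
have $2^{\Theta(g(n))}$ states. All of these results remain true if the
reformulation may reorder the variables.
\end{abstract}

\section{Introduction}

Rules on a sequence of decision variables can be stated with an
automaton, using the \regular constraint~\cite{pesant}, or with a
context-free grammar, using the \CFG constraint~\cite{sellmann,qw}.
Katsirelos, Narodytska and Walsh~\cite{knw} showed how to translate the
second into the first. The resulting non-deterministic automaton (NFA)
was unexpectedly small for their rostering grammar, while for palindromes
every NFA is exponential. They gave a test that predicts the size of the
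NFA built by their translation. That NFA need not be the smallest one, so
a basic question remains: which grammars have a reformulation of
polynomial size?

For arbitrary grammars, this is undecidable by Greibach's
theorem~\cite{greibach}. For deterministic grammars one might expect a
good answer, since both regularity and equivalence are
decidable~\cite{stearns,senizergues}. The natural guess is that the size
is either polynomial or exponential, and that inspecting the grammar
tells us which.

We show that both parts of this guess are false, already for linear
LR(1) grammars. First, no algorithm separates the polynomial cases from
the exponential ones (Theorem~\ref{t:undec}), and having polynomial size
is $\Sigma^0_2$-complete (Theorem~\ref{t:sigma}). Second, the size can be
$2^{\Theta(g(n))}$ for any efficiently computable, non-decreasing $g$
with $g(2n)\le 2g(n)$ and $\log n\le g(n)\le n^{1/2-\varepsilon}$, and
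also for $g(n)=\sqrt n$ (Theorem~\ref{t:rates}). For instance, each of
\[
n^{\Theta(\log^* n)},\qquad n^{\Theta(\log n)},\qquad
2^{\Theta(n^{1/3})},\qquad 2^{\Theta(\sqrt n)}
\]
is the size of the best reformulation of some fixed grammar. These
results come from one construction. It turns a space-bounded machine into
a grammar whose smallest NFAs are governed by the running time of the
machine (Theorem~\ref{t:main}).

\section{Background}

An assignment to $X_1,\ldots,X_n$ satisfies $\CFG([X_1,\ldots,X_n],G)$ if
it spells a word of the language $\calL(G)$. It satisfies
$\regular(\calA,[X_1,\ldots,X_n])$ if it spells a word accepted by the
NFA $\calA$. A grammar is \emph{linear} if no right hand side contains
more than one non-terminal. It is \emph{LR(1)} if it can be parsed
deterministically, bottom up, with one symbol of lookahead. Logarithms
are to base 2.

We write $N_G(n)$ for the least number of states of an NFA that accepts
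exactly the words of length $n$ in $\calL(G)$. A \regular constraint may
also use an automaton that accepts words of other lengths, but by
unfolding this saves at most a factor $n+1$. We write $N^*_G(n)$ for the
same minimum when the NFA may read the variables in any fixed order
$X_{\pi(1)},\ldots,X_{\pi(n)}$, where $\pi$ is a permutation. No state
can repeat on an accepting run of such an NFA. Hence, whenever the
constraint has a solution,
\[
n+1\le N^*_G(n)\le N_G(n).
\]
We prove upper bounds on $N_G$ and lower bounds on $N^*_G$.

A relation between words of equal length is \emph{synchronous} if it is
accepted by a finite automaton that reads the two words in parallel. A
\emph{machine} $M$ consists of an alphabet $\Gamma$, two distinct symbols
$b,h\in\Gamma$, and a length-preserving function
$F:\Gamma^+\to\Gamma^+$ whose graph is synchronous. Words over $\Gamma$
are called \emph{configurations}, and those that contain $h$ are
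\emph{halting}. The run of \emph{width} $d$ is the sequence
$c_t=F^t(b^d)$, $t\ge0$. Its \emph{length} $\ell(d)$ is the number of
configurations up to and including the first halting one, or $\infty$ if
there is none. If $\ell(d)$ is finite then these configurations are
distinct, so $2\le\ell(d)\le|\Gamma|^d$.

A deterministic Turing machine confined to $d$ cells is a machine in this
sense. The first application of $F$ sets up the tape, and each later one
performs a step. Ill-formed configurations, and those in which the head
would leave the tape, are left unchanged.

\begin{example}\label{e:run}
Our running example is the machine $M_0$ with $\Gamma=\{b,h\}$ and
$F(c)=h^{|c|}$. It halts at once, so $\ell(d)=2$ for all $d$.
\end{example}

\section{A family of \CFG constraints}
\label{s:family}

Fix a machine $M$. Our grammar compares two lists of configurations. It
forbids the second list from being the result of advancing some of the
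entries of the first.

A \emph{block} of width $d\ge1$ is a tuple $(c,t,u,j)$. It consists of a
configuration $c\in\Gamma^d$, a \emph{clock}
$t\in\{0,\ldots,|\Gamma|^d-1\}$, a \emph{counter} $u\in\{0,1\}^d$ and a
\emph{pointer} $j\in\{1,\ldots,d\}$. We write a block as a word of length
$d$ with five tracks. The first three hold $c$, the digits of $t$ in base
$|\Gamma|$, and $u$. The last two mark position $j$ and position $1$. Let
$\Delta$ be the resulting alphabet. A \emph{row} is a concatenation of
zero or more blocks, of any widths. The rows form a regular language.

For counters $u$ and $v$, we write $u<_j v$ if they agree before position
$j$, and position $j$ holds $0$ in $u$ and $1$ in $v$. This implies $u<v$
as binary numbers. A pair of blocks $(c,t,u,j)$, $(c',t',u',j')$ of the
same width $d$ is
\begin{itemize}
\item a \emph{stay} if $(c',t',u')=(c,t,u)$;
\item a \emph{step} if $c$ is not halting and $(c',t',u')=(F(c),t+1,u)$;
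\item a \emph{restart} if $c$ is halting, $(c',t')=(b^d,0)$ and $u<_j u'$.
\end{itemize}
These cases are mutually exclusive, and none depends on $j'$. Clocks do
not wrap around. Steps and restarts are called \emph{moves}.

Suppose that rows $x$ and $y$ have the same sequence of widths. The pair
$(x,y)$ is a \emph{copy} if all pairs of corresponding blocks are stays.
It is a \emph{conflict} if all are stays or moves, and at least one is a
move. Every other pair of rows of equal length is a \emph{mismatch}. In
particular, so is a pair whose sequences of widths differ.

Let $L_M$ consist of the words over $\Delta\cup\{\#,\square\}$ which,
after the padding symbol $\square$ is deleted, have the form
\[
x\,\#\,y^R,\qquad\mbox{where $(x,y)$ is a copy or a mismatch.}
\]

\begin{example}
For $M_0$, there is a step from $(bb,0,01,1)$ to $(hh,1,01,1)$. From the
latter block there are restarts to $(bb,0,10,1)$ and to $(bb,0,11,1)$.
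The configuration and clock have gone round a cycle, but the counter has
increased.
\end{example}

\begin{lemma}\label{l:grammar}
From $M$ we can compute a linear LR(1) grammar $G_M$ for $L_M$.
\end{lemma}

\begin{proof}
Stays, steps and restarts are synchronous relations. By the closure
properties of regular languages, so are the set of conflicts and its
complement among pairs of rows. Take a deterministic automaton for this
complement that reads pairs of letters from right to left. Let $q_0$ be
its initial state and $\delta$ its transition function. The productions
are $A_{q_0}\to\#$, $S\to C_q$ for each accepting $q$, and
\[
B_q\to A_q\mid\square B_q,\qquad
C_q\to B_q\mid C_q\square,\qquad
A_{\delta(q,(a,a'))}\to a\,C_q\,a'
\]
for all states $q$ and all $a,a'\in\Delta$. They generate $L_M$. A parser
shifts up to $\#$ and reduces it. From then on, each action is determined
by the unique non-terminal, the symbol to its left and the symbol or end
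of input to its right. Hence the grammar is LR(1). \qed
\end{proof}

With the convention $1/\infty=0$, define
\[
g_M(n)=\max_{d\ge1}\ \min\Bigl(d,\ \frac{n}{d\,\ell(d)}\Bigr).
\]

\begin{theorem}\label{t:main}
For every machine $M$, both $N_{G_M}(n)$ and $N^*_{G_M}(n)$ are
$2^{\Theta(g_M(n)+\log n)}$.
\end{theorem}

The two terms in $g_M$ correspond to two ways of excluding restarts among
blocks of width $d$. An automaton can add up the counters, which takes
about $d$ bits. Alternatively, it can guess for each block a place at
which to cut the cycle of configurations. This takes about $1/\ell(d)$
bits for each of up to $n/d$ blocks. Section~\ref{s:upper} combines the
two methods, and Section~\ref{s:lower} shows that no automaton does
substantially better.

\begin{example}
For the running example, $g_{M_0}(n)=\Theta(\sqrt n)$, so the smallest
NFAs have $2^{\Theta(\sqrt n)}$ states.
\end{example}

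\section{Reformulation into an automaton}
\label{s:upper}

A \emph{rectangle} is a product $X\times Y$ of two sets of rows, all of
the same length. It is \emph{safe} if it contains no conflict. Its
\emph{cost} is the least total number of states of two NFAs accepting $X$
and $Y$. We cover first the mismatches and then the copies by safe
rectangles of small cost. Throughout this section, $n\ge2$, $m\le n$ and
$D=g_M(n)$.

\subsection{Covering the mismatches}

\begin{lemma}\label{l:mismatch}
The mismatches of length $m$ are covered by $O(n^4)$ safe rectangles,
each of cost $O(n)$.
\end{lemma}

\begin{proof}
If the sequences of widths differ, some position starts a block in
exactly one of the two rows. Two safe rectangles per position cover these
pairs.

For the other mismatches, we associate two \emph{patterns} of length $d$
with a block $(c,t,u,j)$ of width $d$. Each prescribes symbols on the
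first three tracks. The stay pattern is $(c,t,u)$. The move pattern is
\begin{itemize}
\item $(F(c),t+1,u)$, if $c$ is not halting and $t+1<|\Gamma|^d$;
\item $(b^d,0,u_1\cdots u_{j-1}1{*}\cdots{*})$, if $c$ is halting and
$u_j=0$, where $*$ allows either bit;
\item a pattern that allows no letter at any position, otherwise.
\end{itemize}
A second block forms a stay or a move with this block exactly when it
fits the respective pattern. Both patterns are synchronous functions of
the block.

Let $(x,y)$ be a mismatch with equal sequences of widths. There is a
block, occupying some interval $I$, such that $y$ violates the stay
pattern of $x$ at some $i\in I$ and the move pattern at some $i'\in I$.
Let $a$ and $a'$ be the letters of $y$ at these positions. Let $Y$
contain the rows of length $m$ with $a$ at $i$ and $a'$ at $i'$. Let $X$
contain those with a block on $I$ whose stay pattern excludes $a$ at $i$
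and whose move pattern excludes $a'$ at $i'$. Then $X\times Y$ is safe
and contains $(x,y)$.

There are $O(n^4)$ choices of $I,i,i',a,a'$. An NFA for $X$ counts
positions, guesses the two patterns letter by letter, and checks them
with fixed automata. It has $O(n)$ states, as does an NFA for $Y$. \qed
\end{proof}

This lemma is the reason for the pointers. If a restart allowed every
$u'>u$, excluding it would require a test for $u'\le u$, which by itself
needs exponentially many states.

\subsection{Covering the copies}

\begin{lemma}\label{l:copy}
The copies of length $m$ are covered by $2^{O(D)}n^{O(1)}$ safe
rectangles, each of cost $2^{O(D)}n^{O(1)}$.
\end{lemma}

\begin{proof}
Call a block \emph{narrow} if its width is at most $D$, and \emph{wide}
otherwise. If $d>D$, the definition of $g_M$ gives $1/\ell(d)\le Dd/n$.
So the widths $d_1,d_2,\ldots$ of the wide blocks of any row of length
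$m$ satisfy
\begin{equation}\label{eq:wide}
\sum_i 1/\ell(d_i)\le D.
\end{equation}

A \emph{seed} assigns to each interval of positions of width $d>D$ an
integer $r$ with $0\le r<\min(\ell(d),n)$. A wide block on this interval
is \emph{banned} if its configuration and clock are $(c_r,r)$. It is
\emph{early} if they are $(c_t,t)$ for some $t<r$. Here $c_0,c_1,\ldots$
is the run of width $d$. A seed \emph{admits} a row that has no banned
block.

Choose the entries of a seed independently and uniformly. Since
$1-p\ge4^{-p}$ for $0\le p\le1/2$, inequality~(\ref{eq:wide}) shows that
a given row is admitted with probability at least
\[
\prod_i\Bigl(1-\frac1{\min(\ell(d_i),n)}\Bigr)
\ \ge\ 4^{-\sum_i(1/\ell(d_i)+1/n)}\ \ge\ 4^{-D-1}.
\]
There are at most $|\Delta|^n$ rows of length $m$. By a union bound,
there is a list of $O(n4^D)$ seeds such that every row is admitted by one
of them.

For each seed in the list, partition the admitted rows according to
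three numbers:
\begin{enumerate}
\item the sum of the counters of the narrow blocks;
\item the number of early blocks;
\item the sum of all clocks, modulo $n+1$.
\end{enumerate}
For each class $X$ we take the rectangle $X\times X$. Pointers affect
neither admission nor these numbers, so the rectangles cover all copies.
There are $2^{O(D)}n^{O(1)}$ of them.

Suppose that $X\times X$ contains a conflict. No move decreases a
counter, and a restart increases it. As the first numbers agree, no
narrow block restarts. Next consider a wide block. If it is early then it
is not halting, so it stays or steps. The result is not banned, so it is
again early. A restart, on the other hand, leads from a block that is not
early to one with configuration and clock $(c_0,0)$. This block is not
banned, so it is early. As the second numbers agree, no wide block
restarts. All moves are therefore steps, and the sum of the clocks
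increases by a number between $1$ and $n$. This contradicts the equality
of the third numbers. Hence $X\times X$ is safe.

An NFA for $X$ stores the position and the three running totals. At the
start of each block it guesses the width, which it later verifies. It can
then add clocks and narrow counters digit by digit. It classifies a wide
block using the prefix tree of the at most $n$ words that encode
$(c_t,t)$ with $t\le r$ and $t<|\Gamma|^d$. This takes
$2^{O(D)}n^{O(1)}$ states. \qed
\end{proof}

\subsection{Transformation into an NFA}

For each $m\le n$ and each rectangle $X\times Y$ from
Lemmas~\ref{l:mismatch} and~\ref{l:copy}, build an NFA for $X\#Y^R$ by
reversing the NFA for $Y$. Take the union of these automata, add a
$\square$-loop to each state, and unfold the result to length $n$. It
accepts exactly the words of length $n$ in $L_M$, and it has
$2^{O(D)}n^{O(1)}$ states. This proves the upper bound in
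Theorem~\ref{t:main}.

\begin{example}
Non-determinism is essential here. For any $M$, the one-block rows
$(b^d,0,u,1)$ and $(F(b^d),1,v,1)$ are in conflict exactly when $u=v$. A
deterministic automaton for length $2d+1$ therefore needs at least $2^d$
states.
\end{example}

\section{Limits of automaton minimization}
\label{s:lower}

We now show that every NFA gives a cover by safe rectangles, and that a
safe rectangle contains only a small fraction of a suitable set of
copies.

\subsection{From automata to rectangles}

\begin{lemma}\label{l:cut}
If $m\ge1$ and $n\ge4m+1$, the copies of length $m$ are covered by
$N^*_{G_M}(n)$ safe rectangles.
\end{lemma}

\begin{proof}
Fix a variable order and an NFA attaining $N^*_{G_M}(n)$. Call positions
$1,\ldots,2m$ the left zone and positions $2m+2,\ldots,4m+1$ the right
zone. Take the shortest prefix of the order that contains $m$ positions
of one zone. Select these positions, together with $m$ positions of the
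other zone that lie outside the prefix.

Encode a pair of rows $(x,y)$ by writing $x$ on the selected left
positions, $\#$ on position $2m+1$, $y^R$ on the selected right positions
and $\square$ elsewhere. The NFA reads one row within the prefix and the
other after it. For each state, the pairs having an accepting run that is
in this state at the end of the prefix thus form a rectangle. It is safe
because conflicts are rejected. These rectangles cover the copies because
copies are accepted. \qed
\end{proof}

\subsection{Two counting lemmas}

The first lemma is a known bound from the study of Sperner
capacity~\cite{cfgls,alon}. We include a proof by the rank method of
Haemers~\cite{haemers}.

\begin{lemma}\label{l:rank}
Let $\ell\ge2$ and $A\subseteq\ZZ_\ell^k$. If there are no distinct
$p,p'\in A$ with $p'-p\in\{0,1\}^k$, then $|A|\le(\ell-1)^k$.
\end{lemma}

\begin{proof}
Let $W$ be the $\ell\times\ell$ real matrix with $W_{a,a}=1$ and
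$W_{a,a+1}=-1$ for $a\in\ZZ_\ell$, and zeros elsewhere. It has rank
$\ell-1$, so its $k$th tensor power has rank $(\ell-1)^k$. The submatrix
of this power on $A\times A$ is the identity. \qed
\end{proof}

The second lemma says that almost all counters in a large set can be
increased within the set at many different positions. For
$Z\subseteq\{0,1\}^d$ and $u\in Z$, call $j$ \emph{good} for $u$ if
$u<_j v$ for some $v\in Z$.

\begin{lemma}\label{l:good}
At most $2^d e^{-d/8}$ members of $Z$ have fewer than $d/4$ good
positions.
\end{lemma}

\begin{proof}
Given $Z$, we can recover $u\in Z$ from its set of good positions.
Suppose that $u_1\cdots u_{j-1}$ is known. If no member of $Z$ starts
with $u_1\cdots u_{j-1}1$, then $u_j=0$. Otherwise $u_j=0$ exactly when
$j$ is good. So the number in question is at most
$\sum_{i<d/4}\binom di$. By Hoeffding's inequality, this is at most
$2^de^{-d/8}$. \qed
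\end{proof}

\subsection{Safe rectangles are small}

Fix a width $d$ for which $\ell=\ell(d)$ is finite. We consider rows of
$k$ blocks of width $d$, in which block $i$ is
$(c_{p_i},p_i,u^i,j_i)$ for some \emph{phase}
$p_i\in\{0,\ldots,\ell-1\}=\ZZ_\ell$. We write the first row of a pair as
$(\mathbf p,\mathbf u,\mathbf j)$. In the second row we set all pointers
to $1$, and write it as $(\mathbf p,\mathbf u)$. On these rows, a step
raises a phase smaller than $\ell-1$ by one and keeps the counter. A
restart takes phase $\ell-1$ to phase $0$ and increases the counter at
the pointer.

The \emph{weight} of a rectangle $X\times Y$ of such rows is
\[
\Pr\bigl[(\mathbf p,\mathbf u,\mathbf j)\in X\mbox{ and }
(\mathbf p,\mathbf u)\in Y\bigr],
\]
where $\mathbf p$, $\mathbf u$ and $\mathbf j$ are uniform and
independent. The pairs sampled here are all copies.

\begin{lemma}\label{l:weight}
Every safe rectangle has weight at most
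$\bigl(1-\frac1{4\ell}\bigr)^k+k\,e^{-d/8}$.
\end{lemma}

\begin{proof}
Lemma~\ref{l:rank} does not apply directly, since the counters prevent
any sequence of moves from closing a cycle. We close the cycles one block
at a time, losing a little weight each time.

A \emph{free restart} takes phase $\ell-1$ to phase $0$ and keeps the
counter. It is allowed only when the pointer of the first block exceeds
$3d/4$. For $0\le i\le k$, define an \emph{$i$-conflict} like a conflict,
except that blocks $1,\ldots,i$ use free restarts in place of restarts.
A safe rectangle has no $0$-conflict.

Suppose that $X\times Y$ has no $(i-1)$-conflict. We construct a
rectangle $X'\times Y'$ as follows.
\begin{itemize}
\item For each setting of all coordinates of the first row other than
$j_i$, let $J$ be the set of values of $j_i$ that complete it to a member
of $X$. In $X'$, replace these values by $1,\ldots,|J|$.
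\item For each setting of all coordinates of the second row other than
$u^i$, let $Z$ be the set of values of $u^i$ that complete it to a member
of $Y$. In $Y'$, keep only the values that have at least $d/4$ good
positions with respect to $Z$.
\end{itemize}
For each $(\mathbf p,\mathbf u)$, the first operation preserves the
number of pointer vectors in the set, so it preserves the weight. By
Lemma~\ref{l:good}, the second deletes at most an $e^{-d/8}$ fraction of
all possible second rows. So the weight drops by at most $e^{-d/8}$.

We claim that $X'\times Y'$ has no $i$-conflict. Suppose that $(x,y)$ is
one. Let $J$ and $Z$ be the sets above that are determined by $x$ and
$y$. Note that $J$ is not empty.

If block $i$ stays or steps, change its pointer in $x$ to any member of
$J$. This gives an $(i-1)$-conflict in $X\times Y$, which is impossible.

Otherwise block $i$ makes a free restart. It has the same counter $u^i$
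in both rows, and $|J|\ge j_i>3d/4$. Since $y\in Y'$, at least $d/4$
positions are good for $u^i$. So some $j\in J$ is good, and $u^i<_j v$
for some $v\in Z$. Change the $i$th pointer of $x$ to $j$ and the $i$th
counter of $y$ to $v$. The new pair lies in $X\times Y$. Its $i$th block
makes an ordinary restart, and its other blocks are unchanged. It is
again an $(i-1)$-conflict. This proves the claim.

After $k$ rounds we have a rectangle $X''\times Y''$ with no
$k$-conflict, and we have lost weight at most $ke^{-d/8}$. Fix
$\mathbf u$ and $\mathbf j$, and let $s$ be the number of pointers that
exceed $3d/4$. Fix also the phases of the other $k-s$ blocks. Let
$A\subseteq\ZZ_\ell^s$ contain the choices of the remaining phases for
which $(\mathbf p,\mathbf u,\mathbf j)\in X''$ and
$(\mathbf p,\mathbf u)\in Y''$. Two distinct members of $A$ with
difference in $\{0,1\}^s$ would give a $k$-conflict. By
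Lemma~\ref{l:rank}, $A$ has density at most $(1-1/\ell)^s$. Each pointer
independently exceeds $3d/4$ with probability at least $1/4$. Averaging,
the weight of $X''\times Y''$ is at most $(1-\frac1{4\ell})^k$. \qed
\end{proof}

We can now prove the lower bound in Theorem~\ref{t:main}. Write
$D=g_M(n)$ and $N^*=N^*_{G_M}(n)$. The word $\#\square^{n-1}$ is a
solution, so $N^*\ge n+1$. This suffices if $D<5$. Otherwise choose $d$
attaining the maximum in $g_M(n)$. Then $\ell=\ell(d)$ is finite,
$D\le d$ and $D\le n/(d\ell)$. Let $k=\lfloor\ell D/5\rfloor$. We have
$k\ge\ell D/10$ and $n\ge5kd\ge4kd+1$.

Apply Lemma~\ref{l:cut} with $m=kd$, and restrict its rectangles to the
rows considered above. Their weights sum to at least $1$. By
Lemma~\ref{l:weight}, each weight is at most
\[
e^{-D/40}+n\,e^{-D/8}\ \le\ (n+1)\,e^{-D/40}.
\]
Hence $N^*\ge e^{D/40}/(n+1)$. Together with $N^*\ge n+1$, this gives
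$(N^*)^3\ge(n+1)e^{D/40}$, which completes the proof of
Theorem~\ref{t:main}.

\section{Predicting the size of the NFA}

\subsection{Possible rates of growth}

By Theorem~\ref{t:main}, we can control the size of the best
reformulation by choosing how long a machine runs.

\begin{theorem}\label{t:rates}
Let $g:\mathbb N\to\mathbb N$ be non-decreasing, and computable on binary
inputs by an algorithm that uses polynomial time and linear space.
Suppose that, for some $\varepsilon>0$ and all large $n$,
\[
\log n\le g(n)\le n^{1/2-\varepsilon}
\qquad\mbox{and}\qquad g(2n)\le2g(n).
\]
Then there is a linear LR(1) grammar $G$ for which both $N_G(n)$ and
$N^*_G(n)$ are $2^{\Theta(g(n))}$. The same conclusion holds for
$g(n)=\sqrt n$.
\end{theorem}

\begin{proof}
The machine $M_0$ gives $\sqrt n$. For the other functions, let $\nu(d)$
be the least $n$ with $g(n)\ge d$. For large $d$ we have $\nu(d)\le2^d$.
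We also have $d\le g(\nu(d))\le\nu(d)^{1/2-\varepsilon}$, and so
$\nu(d)/d^2\ge\nu(d)^{2\varepsilon}$.

We build a machine $M$ with $\ell(d)=\Theta(\nu(d)/d^2)$ for large $d$.
It is a Turing machine with an extra track, on which all $d$ cells are
initially marked, and one extra instruction. The instruction erases the
first mark, the third mark, and so on. It tells the finite control
whether the number of marks was odd and whether any marks remain. This is
a synchronous operation, so it takes one application of $F$.

The machine uses this instruction $O(\log d)$ times to obtain $d$ in
binary. It finds $\nu(d)$ by doubling and binary search, and computes
$\lfloor\nu(d)/d^2\rfloor$. All this takes $(\log\nu(d))^{O(1)}$ steps.
It uses $O(d)$ space, which fits in $d$ cells over a larger alphabet. The
machine then counts down from $\lfloor\nu(d)/d^2\rfloor$ to zero and
halts. The countdown takes $\Theta(\nu(d)/d^2)$ steps and dominates the
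running time.

The finitely many small widths contribute $O(1)$ to $g_M(n)$. A large
width $d$ contributes
\[
\Theta\bigl(\min(d,\ nd/\nu(d))\bigr).
\]
Let $n$ be large. For $d=g(n)$ we have $\nu(d)\le n$, so the contribution
is $\Theta(g(n))$. For smaller $d$ it is $O(g(n))$. For $d>g(n)$ we have
$\nu(d)>n$. Repeated use of $g(2n)\le2g(n)$ then gives
$d\le g(\nu(d))\le2g(n)\nu(d)/n$, so the contribution is again $O(g(n))$.
Thus $g_M(n)=\Theta(g(n))$, and Theorem~\ref{t:main} applies. \qed
\end{proof}

\begin{example}
Taking $g(n)=\lceil n^\alpha\rceil$ gives size $2^{\Theta(n^\alpha)}$ for
each rational $\alpha$ with $0<\alpha<1/2$. Taking
$g(n)=\lceil\log n\rceil^2$ gives $n^{\Theta(\log n)}$, and taking
$g(n)=\lceil\log n\rceil\log^*n$ gives $n^{\Theta(\log^*n)}$.
\end{example}

\subsection{Undecidability}

Intermediate rates are not the only obstacle to a test. Even the two
extremes cannot be told apart.

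\begin{theorem}\label{t:undec}
From a Turing machine $T$ we can compute a linear LR(1) grammar $G$ such
that
\begin{enumerate}
\item if $T$ does not halt on the empty tape, then $N_G(n)=n^{O(1)}$;
\item if $T$ halts on the empty tape, then $N^*_G(n)=2^{\Omega(n)}$.
\end{enumerate}
Hence no algorithm distinguishes the linear LR(1) grammars with
polynomial reformulations from those that need exponential ones, with or
without reordering.
\end{theorem}

\begin{proof}
We may assume that $T$ has a one-way infinite tape. Let $M$ run $T$
within $d$ cells. Then some $\ell(d)$ is finite exactly when $T$ halts.
Define $G$ like $G_M$, but let a restart require $u'=u$ in place of
$u<_j u'$. Lemmas~\ref{l:grammar}, \ref{l:mismatch} and~\ref{l:cut} hold
with the same proofs, where the move pattern of a halting block is now
$(b^d,0,u)$.

Suppose that $T$ does not halt. Then $g_M(n)=0$, so all blocks are wide.
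The proof of Lemma~\ref{l:copy} uses the increase of counters only for
narrow blocks. It therefore still applies, and $N_G(n)=n^{O(1)}$.

Suppose that $T$ halts, and fix $d$ with $\ell=\ell(d)$ finite. Let
$k=\lfloor(n-1)/(4d)\rfloor$. For $\mathbf p\in\ZZ_\ell^k$, consider the
row with blocks $(c_{p_i},p_i,0^d,1)$. The rows for distinct $\mathbf p$
and $\mathbf p'$ form a conflict whenever
$\mathbf p'-\mathbf p\in\{0,1\}^k$. By Lemma~\ref{l:rank}, a safe
rectangle contains at most $(\ell-1)^k$ of the $\ell^k$ copies formed by
these rows. Lemma~\ref{l:cut} gives
$N^*_G(n)\ge(\ell/(\ell-1))^k=2^{\Omega(n)}$. \qed
\end{proof}

Without the promise, the problem is strictly harder than the halting
problem.

\begin{theorem}\label{t:sigma}
Deciding whether $N_G(n)$ is bounded by a polynomial, for a given linear
LR(1) grammar $G$, is $\Sigma^0_2$-complete. The same holds for
$N^*_G(n)$.
\end{theorem}

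\begin{proof}
Both sizes are computable from $G$ and $n$ by exhaustive search. The
property says that there is a $c$ such that the size is at most $n^c+c$
for all $n$. So it is in $\Sigma^0_2$.

It is $\Sigma^0_2$-hard to decide whether a Turing machine $T$ prints
only finitely often~\cite{soare}. On width $d$, let $M$ simulate $d$
steps of $T$ in $O(d^2)$ time. It halts if $T$ prints at step $d$, and
runs forever otherwise. If $T$ prints finitely often, then $g_M$ is
bounded, and both sizes for $G_M$ are polynomial by
Theorem~\ref{t:main}. Otherwise there are infinitely many $d$ with
$\ell(d)=O(d^2)$. For the corresponding lengths $n=d^2\ell(d)$ we have
$g_M(n)\ge d=\Omega(n^{1/4})$, so neither size is polynomially bounded.
\qed
\end{proof}

\section{Other related work}

Katsirelos, Maneth, Narodytska and Walsh~\cite{kmnw} studied how
restricting the grammar affects the time needed to propagate a \CFG
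constraint. The size of automata that are correct up to a given length is
known as automaticity. It was studied by Shallit and Breitbart~\cite{sb},
and for context-free languages by Glaister and Shallit~\cite{gs}.

Intermediate growth is known for a different measure, the space used by
deterministic sliding window algorithms. Ganardi, Je\.z and
Lohrey~\cite{gjl} gave context-free languages with space
$\Theta(n^{1/k})$ and deterministic ones with space $\Theta(\log^2n)$.
For visibly pushdown languages and windows of variable size,
Ganardi~\cite{ganardi} proved that only constant, logarithmic and linear
space occur. Our languages become visibly pushdown when the padding symbol
is omitted. Padding serves only to handle all lengths and all variable
orders.

Covers by rectangles characterize non-deterministic communication
complexity. Tesson and Th\'erien~\cite{tt} proved that the deterministic
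communication complexity of a regular language is constant, logarithmic
or linear, and Ada~\cite{ada} studied the non-deterministic case. In
their model the input may be split between the players in any way, and
our results make no claim about it. Our rectangles correspond to one
fixed split, in which each player holds one component of every letter.

The work closest to our undecidability proofs is that of Barcel\'o,
Figueira and Morvan~\cite{bfm}. They related the separation of
synchronous relations by finitely many regular rectangles to graph
colouring. They used configuration graphs of Turing machines to prove
undecidability when the number of rectangles is fixed. We also encode
machine steps as a synchronous relation. In our problem, however, a
single relation must be covered exactly, and the number of rectangles
grows with the length. Running many machines in parallel, each of which
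may stay or move, is what makes this number depend on the computation.

The operation on pointers in Lemma~\ref{l:weight} is the standard
compression of extremal set theory. Its combination with pruning of the
other side of a rectangle is similar in spirit to the thickness argument
of Raz and McKenzie~\cite{rm}.

\section{Conclusions}

The size of one particular reformulation of a \CFG constraint can be
computed in polynomial time~\cite{knw}. We have proved that the best
reformulation behaves very differently, even for linear LR(1) grammars
and even if the variables may be reordered. Whether its size is
polynomial is $\Sigma^0_2$-complete, and the question stays undecidable
when the only alternative is exponential size. Any sound and effective
criterion for a polynomial reformulation must therefore miss some
grammars that have one. We have also realized every sufficiently regular
and efficiently computable rate from polynomial up to
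$2^{n^{1/2-\varepsilon}}$, as well as $2^{\Theta(\sqrt n)}$, up to
constant factors in the exponent. Our construction gives no rates
strictly between $2^{\Theta(\sqrt n)}$ and $2^{\Theta(n)}$, and we leave
open which of these occur.

\end{document}
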